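# Faster and Fairer Randomized Wait-Free Locks

Claude

*Autonomous unpublished manuscript*

## Abstract

A tryLock attempt names a set of locks and a critical section. It either runs the section under those locks or reports failure. Let $\kappa$ bound the point contention of a lock, $L$ the number of locks per attempt, and $T$ the length of a critical section. Ben-David and Blelloch gave wait-free attempts that take $O(\kappa^2L^2T)$ steps and succeed with probability at least $1/(\kappa L)$, so that acquiring a set of locks takes $O(\kappa^3L^3T)$ expected steps.

In the same setting (an oblivious scheduler, adaptive players and known bounds), we give attempts that take $O(\kappa L(L+T))$ steps and succeed with probability at least $1/2$. We also show that $\Omega(\kappa LT)$ expected steps are necessary when critical sections are sequential black boxes. The algorithm is therefore optimal in this model whenever $T\ge L$.

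A second algorithm needs no bounds and no delays, and tolerates an adaptive scheduler that sees all past memory operations. Its attempts take $O(\kappa L^2(\kappa+T))$ steps and succeed with probability at least $1/(4\kappa L)$. Given $\kappa L$, and at a larger polynomial cost, it also tolerates a scheduler that sees local coin flips before they are used.

## 1 Introduction

Fine-grained locks let operations on different parts of a data structure run in parallel. Their weakness is that a stalled lock holder stops everyone who needs one of its locks. *Helping* addresses this: the holder publishes its critical section, and any process it obstructs may finish the section for it. What remains is to bound the work a process does before its own section is run.

The dining philosophers show the difficulty. A philosopher needs two chopsticks, each shared with a neighbor, and she can finish the meal of a neighbor who has fallen asleep. But while she is freeing one chopstick, someone may pick up the other. Ben-David and Blelloch [7] used randomization to feed every philosopher in a constant expected number of her own steps, provided that the schedule is fixed in advance.

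In the general problem a philosopher needs up to $L$ chopsticks, each wanted by up to $\kappa$ philosophers at a time, and a meal takes up to $T$ steps. She has fewer than $\kappa L$ rivals at any moment, so one would hope for a cost of about $\kappa L$ meals. The bound in [7] is the cube of that number. Our main result removes the cube, using only reads, writes and compare-and-swap (CAS).

**Theorem 1.1.** *Suppose that $\kappa$, $L$ and $T$ are known. There is a wait-free tryLock algorithm with the following guarantees against an oblivious scheduler and an adaptive player.*

- ***Step bound.*** *Every attempt takes $O(\kappa L(L+T))$ steps.*
- ***Fairness bound.*** *Every attempt succeeds with probability at least $1/2$, conditioned on everything that happened before it started.*

A process that retries on failure thus succeeds in $O(\kappa L(L+T))$ expected steps. With probability at least $1-\delta$ it needs at most $\lceil\log_2(1/\delta)\rceil$ attempts.

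Ben-David and Blelloch asked whether the cost of one attempt can be lowered to $O(\kappa LT)$. For $T\ge L$, Theorem 1.1 gives this bound for the whole acquisition. That range includes every critical section that touches each object it locks. In that range the bound cannot be improved.

**Theorem 1.2.** *Let $\kappa,T\ge2$ and $L\ge1$, and suppose there are at least $\kappa L$ processes and enough locks. For every tryLock algorithm that runs critical sections as sequential black boxes (Definition 4.1), there is a workload on which, under a round-robin schedule, some process needs $\Omega(\kappa LT)$ expected steps to succeed.*

Ben-David and Blelloch also left open how to handle an adaptive scheduler and how to do without delays. In addition, their algorithm for unknown $\kappa$ and $L$ loses a factor of $\log(\kappa LT)$ in success probability. Our second algorithm addresses these three points.

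**Theorem 1.3.** *There are tryLock algorithms without delays that give the following guarantees.*

*(a) Against an adaptive scheduler, which sees all past memory operations but no unused random bits, an attempt takes $O(\kappa L^2(\kappa+T))$ steps and succeeds with probability at least $1/(4\kappa L)$. The algorithm knows none of $\kappa$, $L$ and $T$.*

*(b) Against a strong scheduler, which also sees random bits as soon as they are drawn, an attempt takes $O((\kappa L)^3\log(\kappa L)+\kappa L^2T)$ expected steps and succeeds with probability at least $1/(288\kappa L)$. The algorithm knows $\kappa L$.*

The resulting costs of retrying until success are as follows.

| Algorithm | Scheduler | Must know | Expected steps to succeed |
|---|---|---|---|
| [7] | oblivious | $\kappa,L,T$ | $O(\kappa^3L^3T)$ |
| Theorem 1.1 | oblivious | $\kappa,L,T$ | $O(\kappa L(L+T))$ |
| Theorem 1.3(a) | adaptive | none of them | $O(\kappa^2L^3(\kappa+T))$ |
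| Theorem 1.3(b) | strong | $\kappa L$ | $O((\kappa L)^4\log(\kappa L)+\kappa^2L^3T)$ |

In particular, with meals of constant length, the original dining philosophers eat in $O(1)$ expected steps even against a strong scheduler.

## 2 Assumptions and Approach

**Adversarial assumptions.** We keep the two adversaries of [7]. The *player* decides when attempts start and what they request, and it may react to the entire history. The *scheduler* decides which process moves next. Even an oblivious scheduler may run one process arbitrarily faster than another. We call two attempts *neighbors* if they share a lock.

**Rare activations.** In [7], every attempt competes with a random priority, and every competitor must be helped. We instead keep almost all attempts passive. An attempt runs $\Theta(\kappa L)$ short rounds, and in each it becomes active with probability $\Theta(1/(\kappa L))$. A newly active attempt then usually has no active neighbor, so it can simply take its locks.

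This is not enough under asynchrony. An attempt $p$ may stall just after it becomes active, while its neighbors run many rounds. They must notice $p$ before they become active too. Inspecting every neighbor in every round would cost $\Theta(\kappa^2L^2)$ steps per attempt.

**Our approach.** We treat new and old neighbors of $p$ differently. Each attempt inspects all its neighbors once, when it starts. Attempts that start after $p$ becomes active therefore cannot hurt $p$.

The attempts that were already running search for $p$ together. In each round, an attempt polls one random contender on each of its locks. If that contender is active, the attempt records it in the lock, where everyone can see it. An expected $O(\kappa)$ polls on a lock find $p$, and this count is the *total* over all attempts on the lock. The chance that any of them activates in the meantime is small. Delays fix the times of these polls in advance, so the player cannot slow down the one that finds $p$.

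An adaptive scheduler can stall the successful poller, so the second algorithm works differently. An attempt fixes the list of neighbors it may eliminate *before* its coin is flipped. A coin whose outcome is already known when $p$ becomes active can then never be used against $p$.

## 3 Related Work

**Locks with helping.** Turek, Shasha and Prakash [18] and Barnes [6] used helping to make locks lock-free, and Ben-David, Blelloch and Wei [8] made the approach practical. The work closest to ours is [7]. We take from it the model, the descriptors with a status word, the helping pass at the start of an attempt, and the use of delays to fix an attempt's timing. Aborting a blocked attempt instead of helping recursively goes back to Shavit and Touitou [17].

**Efficient wait-freedom.** Afek, Dauber and Touitou [3] gave a universal construction whose cost depends on contention. Afek et al. [4] handled operations on several objects deterministically, with a cost that depends on the contention within distance $O(\log^* n)$ in the conflict graph.

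More recently, Hadzilacos, Thiessen and Toueg [11] gave a universal construction that is linear in the point contention, using a generalized CAS and fetch-and-increment. Che [9] gave a deterministic wait-free lock that takes $O(\kappa T)$ steps. It uses fetch-and-increment and an atomic minimum update, and it excludes the acquisition of several locks. Aeini, Bencivenga, Giakkoupis and Woelfel [2] gave randomized wait-free locks with contention-dependent bounds. To our knowledge these bounds concern a single lock and are linear or nearly linear in $\kappa$, although we have not consulted the full text.

We claim no improvement on these results for $L=1$. Our contribution is for sets of locks, where we know of no earlier bound in $\kappa$, $L$ and $T$ better than that of [7].

**Randomized contention resolution.** Lehmann and Rabin [13] introduced randomized dining philosophers. Acting with a small probability after checking that the medium is free is the idea behind ALOHA and carrier sensing [1, 12]. Luby [14] marks vertices with probability inversely proportional to their degree, and Sharma, Estrade and Busch [16] use random delays to separate transactions. Our helping passes resemble the doorways of Choy and Singh [10]. The coin in Section 6.4 is a biased version of the random-walk coin of Aspnes and Herlihy [5].

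## 4 Model and Preliminaries

There are $P$ asynchronous processes that communicate by reads, writes and CAS. Every instruction, local or shared, counts as a step, and one step occurs at each time. A process can draw a uniform integer from a given range. Records are freshly allocated, and we do not consider memory reclamation.

An attempt is *live* from its invocation to its response. The player must respect three bounds: at most $\kappa$ live attempts contain any one lock, each attempt contains between $1$ and $L$ locks, and one run of a critical section takes at most $T$ steps. We assume $\kappa\ge2$. Critical sections do not call tryLock.

We consider three schedulers.

- An *oblivious* scheduler fixes the sequence of process identifiers before the execution starts.
- An *adaptive* scheduler chooses the next process knowing all earlier steps.
- A *strong* scheduler is adaptive, and can also act between a random draw and the memory operation that uses it.

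With the first two schedulers, a random value is drawn in the same step as the memory operation that uses it. This matches [7], where the history seen by the player consists of memory operations, invocations and responses, and a priority becomes known when it is written.

An attempt *succeeds with probability at least $s$* if, conditioned on any execution prefix that ends with its invocation, it returns false with probability at most $1-s$. Suppose also that each attempt takes at most $S$ expected steps under the same conditioning. Then retrying until success takes at most $\sum_{k\ge0}(1-s)^kS=S/s$ expected steps.

### 4.1 Idempotence

A critical section is given as a *thunk*, a procedure without arguments. A *run* of a thunk is its execution by one process. The *interval* of a thunk extends from the first step of any run to the last step of the first run that completes. A thunk is *idempotent* if all its runs together have the effect of a single run that ends when this interval does.

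By [7, Theorem 4.2], any thunk that uses reads, writes and CAS can be made idempotent using the same primitives, with each simulated operation linearizable and taking constant time. We assume that this has been done, and that $T$ bounds the runs of the resulting thunk.

### 4.2 Mutual Exclusion with Idempotence

We use the safety condition of [7].

**Definition 4.1.** A tryLock algorithm satisfies *mutual exclusion* if the following hold.

1. When an attempt returns true, some run of its thunk has completed.
2. The thunk of an attempt that returns false is never run.
3. The thunks of neighbors have disjoint intervals.

## 5 Active Sets and Owners

Each attempt has a *descriptor* that holds its lock set, its thunk and a status. We identify the attempt with its descriptor. In all our algorithms the status changes only as follows:

$$\texttt{pending}\to\texttt{active}\to\texttt{won}\to\texttt{done},\qquad \texttt{active}\to\texttt{lost}.$$

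Only the attempt's own process makes the first transition. A descriptor is *busy* if it is `active` or `won`, so the times at which it is busy form an interval. A dummy descriptor `nil` is always `lost`.

A lock has an array `slot` and a cell `owner`, all initially `nil`, and an array `used`, initially false. The arrays have length $\kappa+1$, or $P+1$ if $\kappa$ is unknown. Algorithm 1 gives the operations on these fields. Conditions are evaluated from left to right.

```
insert(ℓ, p):
    for j = 1, 2, ...:
        ℓ.used[j] = true
        if CAS(ℓ.slot[j], nil, p): remember j and return

remove(ℓ, p):
    ℓ.slot[j] = nil, for the j remembered by insert

getSet(ℓ):
    S = empty list
    for j = 1, 2, ... while ℓ.used[j]:
        d = ℓ.slot[j]
        if d != nil: append d to S
    return S

busy(d):
    return d.status in {active, won}           // one read

claim(d, ℓ):                                   // d is nil, or ℓ is in d.locks
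    repeat 2 times:
        o = ℓ.owner
        if not busy(o) and d.status == active:
            CAS(ℓ.owner, o, d)

finish(d):
    if d.status == won:
        execute d.thunk
        d.status = done
```
**Algorithm 1: Operations on locks and descriptors.**

### 5.1 Active Sets

Slots are assigned by first fit, as in [7]. The analysis is the usual one for long-lived renaming [15].

**Lemma 5.1.** *Only slots $1,\dots,\kappa$ are ever tried, and `insert`, `remove` and `getSet` take $O(\kappa)$ steps. A call to `getSet(ℓ)` returns at most $\kappa$ descriptors. They include every descriptor that occupies a slot of $\ell$ throughout the call.*

*Proof.* Say that an attempt is at position $j$ if it occupies slot $j$, or if it is inside `insert` and its next CAS is on slot $j$. Let $n_j$ count the attempts at positions $j$ and above. At all times $n_1\le\kappa$.

The count $n_{j+1}$ grows only when a CAS on slot $j$ fails. Just after such a step, the occupant of that slot is at position exactly $j$, so $n_{j+1}\le n_j-1$. By induction, $n_j\le\kappa-j+1$ at all times for $j\le\kappa+1$. Hence nobody reaches position $\kappa+1$, which gives the bounds on steps and size.

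The occupant of slot $j$ has already set `used[1]` to `used[j]`, so `getSet` reaches its slot. ∎

### 5.2 Owners

A process may stall just before the CAS in `claim`, and later install a descriptor that is no longer active. The order of the reads limits the damage to one stale installation, as in Che's lock [9]. Trying twice, as in [3], then suffices.

**Lemma 5.2.** *A busy owner is never replaced, and `ℓ.owner` never returns to an earlier value.*

*Proof.* An owner is either `nil` or has been active. Once it is seen not to be busy, it is therefore never busy again. This proves the first statement. It also shows that every CAS in `claim` has $o\ne d$.

Consider the first CAS that restores an earlier value, say by replacing $o$ with $d$. Its caller read $o$ and afterwards saw $d$ active. The first term of $d$ as owner ended only after $d$ stopped being busy, so the read of $o$ came before the end of that term. Since $o\ne d$, it came before the term began. Thus $o$ was the owner both before and after the term. This is an earlier return to an old value, a contradiction. ∎

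**Lemma 5.3.** *Let $\ell$ be a lock of $p$. Suppose that throughout a time interval $I$, the descriptor $p$ is active and no neighbor of $p$ is busy. If a call `claim(p, ℓ)` lies within $I$, then $p$ owns $\ell$ from the end of the call to the end of $I$.*

*Proof.* Suppose a CAS in $I$ installs some $d\ne p$. Its caller saw $d$ active before $I$ began, and read the owner earlier still. By Lemma 5.2, this CAS must be the first change of owner in $I$.

An iteration of `claim(p, ℓ)` that reads an owner other than $p$ performs its CAS. Whether or not the CAS succeeds, the owner changes during that iteration. So either an iteration reads $p$, or the owner changes twice during the call, in which case the second change installs $p$. Once installed, $p$ remains the owner while it is busy. ∎

## 6 The Lock Algorithm

Algorithm 2 uses the parameters
$$\varepsilon=\frac1{20\kappa L},\qquad N=40\kappa L .$$

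An attempt first joins the active sets of its locks. It then *sweeps*, bringing every busy neighbor it finds to an end. After that it runs $N$ rounds. In each round it *polls* one random slot of each lock and *senses* whether any of its locks has a busy owner. If none does and it is still pending, it *tosses* a coin to decide whether to become active. An attempt completes all $N$ rounds even if its outcome is decided earlier.

```
tryLock(locks, thunk):
    p = new Descriptor(locks, thunk, pending)
    for ℓ in locks: insert(ℓ, p)
    for ℓ in locks:                                        // sweep
        for d in getSet(ℓ): run(d)
    repeat N times:                                        // one round
        for ℓ in locks:                                    // poll
            claim(ℓ.slot[uniform in 1..κ], ℓ)
        quiet = (p.status == pending)
        for ℓ in locks:                                    // sense
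            o = ℓ.owner
            if busy(o): quiet = false
        if quiet:                                          // toss
            p.status = (active with probability ε, else pending)
        run(p)
    for ℓ in locks: remove(ℓ, p)
    return p.status == done

run(d):
    if not busy(d): return
    for ℓ in d.locks:
        claim(d, ℓ)
        if ℓ.owner != d: CAS(d.status, active, lost)
    CAS(d.status, active, won)
    finish(d)
```
**Algorithm 2: The lock algorithm. Its delays are described below.**

**Delays.** The code before the first round is padded with empty steps to its worst-case length. So is each poll, each iteration of the sensing loop, each toss and each call to `run(p)`. For the analysis, every round has a *toss step*, which draws a coin that is heads with probability $\varepsilon$. The coin is ignored if `quiet` is false.

**Theorem 6.1.** *Every attempt of Algorithm 2 takes $O(\kappa L(L+T))$ steps.*

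*Proof.* A call to `claim` takes $O(1)$ steps, so `run` takes $O(L+T)$. By Lemma 5.1, the active set operations take $O(\kappa L)$ steps in total, and the sweep calls `run` at most $\kappa L$ times. Each of the $40\kappa L$ rounds takes $O(L+T)$ steps. Padding preserves these bounds. ∎

### 6.1 Safety and Fairness

We begin with two facts that follow directly from the code.

**Observation 6.2.** *If $d$ is busy when `run(d)` is called, then $d$ is `done` or `lost` when the call returns. Hence a descriptor is busy only between a toss of heads and the end of the same round. During that time it occupies a slot in each of its locks.*

**Observation 6.3.** *Fix an oblivious schedule. Once an attempt has started, the following times are determined: the beginning and end of each of its rounds, each status read in its sensing loops, and each of its toss steps. A step that the process never reaches has time $\infty$.*

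**Lemma 6.4.** *Algorithm 2 satisfies mutual exclusion under every schedule.*

*Proof.* Consider the call `run(d)` that changes $d$ to `won`. It saw $d$ busy at its start and found $d$ active at this CAS, so $d$ was active in between. The call therefore never tried to set $d$ to `lost`, which means that it saw $d$ as the owner of each of its locks. By Lemma 5.2, $d$ owns all its locks for as long as its status is `won`. So two neighbors are never `won` at the same time.

A thunk is run only after its descriptor becomes `won`, and `done` is written only after a run completes. Its interval thus lies in the period when the status is `won`, and the intervals of neighbors are disjoint.

An attempt that returns true is `done`, so a run has completed. An attempt that returns false is `pending` or `lost` for good by Observation 6.2, so its thunk is never run. ∎

We now turn to fairness. Fix the schedule, the player, and an execution prefix that ends with the invocation of an attempt $p$. We may assume that the schedule lets $p$ complete its rounds, since otherwise $p$ never returns false. We also condition on the outcomes of the $N$ coins of $p$. This does not affect the distribution of any other random draw.

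The first lemma shows that the player cannot make a lock busy at a time that is fixed in advance.

**Lemma 6.5.** *Let $\ell$ be a lock of $p$, and let $y$ be a fixed time during the rounds of $p$. The probability that some other descriptor containing $\ell$ is busy at time $y$ is at most $\kappa\varepsilon$.*

*Proof.* Call a toss step *relevant* if

- it belongs to an attempt other than $p$ that contains $\ell$,
- it occurs after $p$ starts and no later than $y$, and
- its round has not ended by time $y$.

Suppose that $q\ne p$ contains $\ell$ and is busy at $y$. If $q$ became active before $p$ started, then it was busy throughout the sweep of $p$. That sweep would have found $q$ and run it, contradicting Observation 6.2. So $q$ became active at a relevant toss that came up heads.

By Observation 6.3, whether a toss is relevant is determined before its coin is drawn. For each $k$, the probability that a $k$-th relevant toss exists and is heads is therefore at most $\varepsilon$. Distinct relevant tosses belong to distinct attempts, all of which contain $\ell$ and are live at $y$. There are thus at most $\kappa$ of them, and a union bound finishes the proof. ∎

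The next lemma shows that an attempt that becomes active alone is likely to win, however long it is stalled.

**Lemma 6.6.** *Condition on a prefix that ends with $p$ becoming active at time $t$, and suppose that no neighbor of $p$ is busy at $t$. Then $p$ is ever `lost` with probability at most $3\kappa L\varepsilon$.*

*Proof.* We identify the rounds that might miss $p$, bound their number, and then show that no other round can hurt $p$.

*Exposed rounds.* Fix a lock $\ell$ of $p$. Let $A_\ell$ be the set of other attempts that contain $\ell$ and are live at $t$. Take the rounds of these attempts that begin after $t$ and reach their toss step, and list them as $\rho_1,\rho_2,\dots$ in the order of their toss times. By Observation 6.3, the prefix determines this list and the timing of every round of $A_\ell$.

Let $\rho_J$ be the first listed round whose poll of $\ell$ chooses the slot that $p$ occupies at $t$, and let $\tau_\ell$ be its toss time. If there is no such round, let $J$ be the length of the list and let $\tau_\ell=\infty$. Each poll chooses that slot independently with probability $1/\kappa$, so $\mathbb E[J]\le\kappa$.

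Call a round of an attempt in $A_\ell$ *exposed on $\ell$* if it begins before $\tau_\ell$ and takes its toss step after $t$. Such a round is in progress at $t$, or is one of $\rho_1,\dots,\rho_J$, or is in progress at $\tau_\ell$. There are at most $2\kappa+J$ of them, so their expected number is at most $3\kappa$.

The rounds of $A_\ell$ take place whatever else happens, so we may draw all their remaining polls and coins in advance. The set of exposed rounds depends only on the polls, and the coins are independent of the polls. Summing over the locks of $p$, the probability that some exposed round tosses heads is at most $3\kappa L\varepsilon$. For the rest of the proof, assume that none does.

*No neighbor becomes active while $p$ is active.* Suppose otherwise, and let $q$ be the first to do so, at time $u>t$. Throughout $[t,u)$, the attempt $p$ is active and has no busy neighbor. Let $\ell$ be a lock shared by $p$ and $q$.

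If $q$ started after $t$, its sweep found $p$ and ran it before $u$. Then $p$ would no longer be active, so we must have $q\in A_\ell$.

The round in which $q$ becomes active tosses heads, so it is not exposed, and it begins after $\tau_\ell$. In particular $\tau_\ell<u$, and round $\rho_J$ executed `claim(p, ℓ)` between $t$ and $\tau_\ell$. By Lemma 5.3, $p$ owns $\ell$ throughout $[\tau_\ell,u)$. So $q$ sensed a busy owner in this round and could not become active, a contradiction.

*The attempt $p$ is never lost.* A process that sets $p$ to `lost` first sees $p$ busy, then executes `claim(p, ℓ)` for some $\ell$, and then reads an owner other than $p$. All of this happens while $p$ is active, and hence while no neighbor is busy. This contradicts Lemma 5.3. ∎

**Theorem 6.7.** *Against an oblivious scheduler and an adaptive player, every attempt of Algorithm 2 succeeds with probability at least $1/2$.*

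*Proof.* All the coins of $p$ are tails with probability $(1-\varepsilon)^N\le e^{-2}$. Fix any other outcome of these coins, and consider the first round with heads. By Observation 6.3, its toss time $t$ is now fixed. So is, for each lock $\ell$, the time $y_\ell$ at which its sensing loop reads the status of the owner it found in $\ell$.

Apply Lemma 6.5 to each lock $\ell$ of $p$ at the two times $y_\ell$ and $t$. Except with probability $2\kappa L\varepsilon$, the attempt $p$ senses no busy owner, becomes active at $t$, and has no busy neighbor at $t$. By Lemma 6.6, it is then lost with probability at most $3\kappa L\varepsilon$. If it becomes active and is not lost, it is `done` by the end of the round and returns true. The probability of failure is therefore at most
$$e^{-2}+5\kappa L\varepsilon=e^{-2}+\tfrac14<\tfrac12 .\qquad∎$$

Theorems 6.1 and 6.7, together with Lemma 6.4, prove Theorem 1.1.

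### 6.2 A Lower Bound

We show that $\Omega(\kappa L)$ requests can conflict pairwise. The construction uses the affine plane of prime order $r$. It has $r^2$ points, each line has $r$ points, each point is on $r+1$ lines, and any two points share a line.

**Lemma 6.8.** *For all $\kappa\ge2$ and $L\ge1$, there are $n\ge\kappa L/108$ pairwise intersecting lock sets, not necessarily distinct, such that each set has at most $L$ locks and each lock is in at most $\kappa$ sets.*

*Proof.* If $L<36$, take $\kappa$ copies of a set with one lock. Otherwise let $h=\lfloor\kappa/2\rfloor\ge\kappa/3$. We use Bertrand's postulate: for every real $x\ge2$ there is a prime in $(x/2,x]$.

Suppose $h\ge L$, and choose a prime $r\in(L/4,L/2]$. Make each line of the plane a lock. For each point, take $\lfloor\kappa/r\rfloor$ copies of the set of lines through it. Each set has $r+1\le L$ locks, each lock is in at most $\kappa$ sets, and any two sets intersect. The number of sets is $r^2\lfloor\kappa/r\rfloor\ge r\kappa/2\ge\kappa L/8$.

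Suppose $h<L$, and choose a prime $r\in(\sqrt{hL}/6,\sqrt{hL}/3]$. Split each line into $g=\lceil r/h\rceil$ groups of at most $h$ points. Create a lock for each unordered pair of groups on the same line, allowing a group to be paired with itself. The set of a point consists of the locks whose pair includes a group containing that point. Any two sets intersect, and each lock is in at most $2h\le\kappa$ sets. Each set has size
$$(r+1)g\le\frac{2r^2}h+2r\le\frac{2L}9+\frac{2L}3<L .$$
The number of sets is $r^2\ge hL/36\ge\kappa L/108$. ∎

*Proof of Theorem 1.2.* Give each set of Lemma 6.8 to a different process. One set meets all the others, so $n\le\kappa L$. Give each process a thunk whose complete runs take $T$ steps. Schedule these processes round-robin. Each starts at its first step and retries until it succeeds.

The interval of a successful thunk contains $T$ steps of one process, and hence at least $T-1$ steps of every process. These intervals are disjoint by Definition 4.1. So the process whose thunk finishes $k$-th takes at least $k(T-1)$ steps before it succeeds, and a process that never succeeds takes infinitely many.

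In every execution, the average cost over the $n$ processes is therefore at least $n(T-1)/2$. Some process then has expected cost at least $\kappa L(T-1)/216$. ∎

### 6.3 Handling Unknown Bounds and Adaptive Schedulers

Algorithm 3 uses neither owners nor delays. A descriptor has two more fields, `plan` and `coin`, both initially null. The plan points to an immutable pair $(V,R)$. The list $V$ contains the neighbors that the descriptor may eliminate, and $1/R$ is the probability that it is allowed to do so.

An attempt now sweeps twice: before it becomes active, and again before it leaves. The second sweep keeps all the attempts that threaten $p$ in their slots until $p$ is decided. Each of them can then count the others and choose $R$ accordingly, without knowing $\kappa$.

```
tryLock(locks, thunk):
    p = new Descriptor(locks, thunk, pending)
    for ℓ in locks: insert(ℓ, p)
    for d in neighbors(p): resolve(d)              // entry sweep
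    p.status = active
    resolve(p)
    for d in neighbors(p): resolve(d)              // exit sweep
    for ℓ in locks: remove(ℓ, p)
    return p.status == done

neighbors(d):
    return the lists getSet(ℓ), for ℓ in d.locks, joined and without d

resolve(d):
    if d.status == active:
        V = the members x of neighbors(d) with busy(x)
        a = max of |getSet(ℓ)| over ℓ in d.locks   // new calls to getSet
        b = max of |x.locks| over x in V and x = d
        if d.status == active:
            CAS(d.plan, null, (V, 2ab))
            (V, R) = d.plan
            if flip(d, R) == heads:
                for x in V: CAS(x.status, active, lost)
                for x in V: finish(x)
                CAS(d.status, active, won)
            else:
                CAS(d.status, active, lost)
    finish(d)

flip(d, R):
    CAS(d.coin, null, (heads with probability 1/R, else tails))
    return d.coin
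```
**Algorithm 3: The lock algorithm for adaptive schedulers.**

If $d$ is busy when `resolve(d)` is called, then it is `done` or `lost` when the call returns. In particular, a busy descriptor occupies a slot in each of its locks.

**Lemma 6.9.** *Under every schedule, Algorithm 3 satisfies mutual exclusion and each attempt takes $O(\kappa L^2(\kappa+T))$ steps.*

*Proof.* Let $x$ and $d$ be neighbors that both reach `won`, and suppose that $x$ became active first. We show that $x$ is `done` before $d$ is `won`. The list $V$ in the plan of $d$ was computed after both had become active.

If $x\notin V$, then $x$ was not busy throughout that computation, by Lemma 5.1. So it was `done` before the plan was stored.

If $x\in V$, the process that makes $d$ win first tries to set $x$ to `lost`. This CAS must fail, so $x$ is already `won` or `done`. The process then calls `finish(x)`, which leaves $x$ `done`.

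Thus neighbors are never `won` at the same time. Mutual exclusion follows as in Lemma 6.4.

Apart from thunks, a call to `resolve(d)` takes $O(\kappa L)$ steps. After its first loop over $V$, no member of $V$ is pending or active. The descriptors whose thunks it runs in the second loop were therefore all `won` at that moment. They have disjoint lock sets, and each contains a lock of $d$, so there are at most $L$ of them. A call thus takes $O(\kappa L+LT)$ steps, and an attempt makes at most $2\kappa L+1$ calls. ∎

For fairness, fix a prefix that ends with an attempt $p$ becoming active at time $t$. Let $L_p$ be the number of its locks. For each of these locks $\ell$, let $Q_\ell$ be the set of other descriptors that, at time $t$, occupy a slot of $\ell$, are pending or active, and have no plan. The prefix determines these sets. At time $t$, nobody has yet called `flip` for $p$ or for any of their members.

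**Lemma 6.10.** *Suppose that $p$ is set to `lost` in a call `resolve(q)` with $q\ne p$, and let $\ell$ be a lock they share. Then $q\in Q_\ell$, the coin of $q$ is heads, and the plan of $q$ has $R\ge2|Q_\ell|L_p$.*

*Proof.* Let $u$ be the time at which $p$ is lost, so that $p$ is active throughout $[t,u)$. The coin of $q$ is heads, and $p$ is in the list $V$ of its plan. The process that stored this plan saw $p$ busy, then computed $a$, then saw $q$ active, and then stored the plan. All of this happened between $t$ and $u$. So at time $t$ the attempt $q$ had no plan and had not gone past `active`.

Suppose that $q$ did not occupy a slot of $\ell$ at $t$. Then its whole entry sweep lay between $t$ and $u$. The sweep would have found and resolved $p$, which is impossible. Hence $q\in Q_\ell$.

Every member of $Q_\ell$ begins its exit sweep after $t$. It cannot complete that sweep before $u$, again because it would resolve $p$. So all members of $Q_\ell$ keep their slots throughout $[t,u)$, and Lemma 5.1 gives $a\ge|Q_\ell|$. Since $p\in V$, we also have $b\ge L_p$. ∎

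*Proof of Theorem 1.3(a).* By Lemma 6.9, only fairness remains. The first CAS on `d.coin` decides the coin, and its argument is drawn in that step, after $R$ is fixed. We may therefore generate the coins from independent uniform variables $U_d\in[0,1]$, with heads meaning $U_d\le1/R$. The variables of $p$ and of the members of the sets $Q_\ell$ are independent of the prefix.

Consider the event that
$$U_p\le\frac1{2\kappa L}\qquad\text{and}\qquad U_q>\frac1{2|Q_\ell|L_p}\ \text{ for every lock $\ell$ of $p$ and every } q\in Q_\ell .$$
By a union bound, the second condition fails with probability at most $1/2$. It is independent of the first, so the event has probability at least $1/(4\kappa L)$.

Every plan has $R\le2\kappa L$, so on this event the coin of $p$ cannot be tails. By Lemma 6.10, no other descriptor eliminates $p$. Hence $p$ is never lost and does not return false. ∎

### 6.4 Handling a Strong Scheduler

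A strong scheduler can inspect the values that several helpers are about to write in `flip`, and let the worst one go first. We prevent this by deciding the coin with many small votes, following [5].

Let $m=\kappa L$ and $\lambda=1+1/m$, so that $2\le\lambda^m\le3$. Let $B$ be the least integer with $\lambda^B\ge12m$, and write $\Lambda=\lambda^B$. Then $\Lambda\le24m$ and $B=O(m\log m)$. Each descriptor gets a field `count`, initially $0$, and Algorithm 4 replaces `flip`.

```
flip(d, R):                                    // R is ignored
    v = 0
    loop:
        c = d.count
        if c == B:   return heads
        if c == -2m: return tails
        if v == 0: v = (+1 with probability m/(2m+1), else -1)   // a vote
        if CAS(d.count, c, c + v): v = 0
```
**Algorithm 4: A biased shared coin.**

Once `count` reaches one of the barriers $B$ and $-2m$, it never changes, so all callers get the same answer. The proof of Lemma 6.9 still applies, except for the cost of `flip`. Lemma 6.10 is unchanged.

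Let $X_d$ be the sum of the votes drawn so far for $d$, counting only those drawn before `d.count` reaches a barrier. Until a barrier is reached, each vote has either been added to the counter or is held by a process inside `flip`. Each such process holds at most one vote and is running a live attempt that contains a lock of $d$. There are at most $m$ such processes, so at all times
$$|X_d-\texttt{d.count}|\le m. \tag{1}$$

*Proof of Theorem 1.3(b).* We first bound the steps. Each vote has conditional mean $-1/(2m+1)$, and $X_d$ stays in $[-3m,B+m]$ by (1). From any prefix, the expected number of further votes drawn before a barrier is reached is therefore at most $(2m+1)(B+4m)$. The number of further changes to the counter exceeds the number of these votes by at most $m$.

The counter changes during every iteration of `flip` except the last, whether or not the caller's own CAS succeeds. So a call takes $O(m^2\log m)$ expected steps. An attempt makes at most $2m+1$ calls. With Lemma 6.9, it takes $O(m^3\log m+\kappa L^2T)$ expected steps.

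For fairness, take $p$, $t$ and $Q_\ell$ as in Section 6.3. Let $Q=\bigcup_\ell Q_\ell$, so that $|Q|\le m$. Put $M_d=\lambda^{X_d}$. A vote $v$ satisfies
$$\mathbb E[\lambda^v]=\frac m{2m+1}\cdot\frac{m+1}m+\frac{m+1}{2m+1}\cdot\frac m{m+1}=1 .$$
From time $t$ onward, consider
$$Z=M_p\Bigl(1-\frac3\Lambda\sum_{q\in Q}M_q\Bigr).$$
A step draws at most one vote, and $Z$ is affine in each $M_d$ separately. Hence $Z$ is a bounded martingale. No vote for $p$ or for a member of $Q$ has been drawn by time $t$, so initially $Z\ge1-3m/\Lambda\ge3/4$.

By (1), we always have $Z\le M_p\le\lambda^{B+m}\le3\Lambda$. Once $p$ is lost, there are two cases.

- Its own coin is tails. Then $X_p\le-m$ by (1), so $Z\le M_p\le1/2$.
- Some $q\in Q$ has heads, by Lemma 6.10. Then $M_q\ge\lambda^{B-m}\ge\Lambda/3$ by (1), so $Z\le0$.

At every time $y\ge t$, it follows that
$$\tfrac34\le\mathbb E[Z]\le\tfrac12+3\Lambda\cdot\Pr[p\text{ is not lost by time }y].$$
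Letting $y$ grow, $p$ is never lost with probability at least $1/(12\Lambda)\ge1/(288m)$. ∎

## 7 Discussion

With an oblivious scheduler, an adaptive player, known bounds and black-box critical sections, the expected cost of acquiring a set of locks is $\Theta(\kappa LT)$ for $\kappa\ge2$ and $T\ge\max(L,2)$. For shorter critical sections, a factor of $L/T$ separates our upper and lower bounds. It arises because every round visits each lock of the attempt.

Against adaptive and strong schedulers, the cost is polynomial in $\kappa$, $L$ and $T$ and independent of the number of processes. We do not claim that these bounds are tight, and we do not know whether an adaptive scheduler can force more than $\kappa L(L+T)$ steps asymptotically.

The cost of Algorithm 3 depends on the largest contention that the nearby locks have had so far, rather than on their current contention. Removing this dependence, reclaiming descriptors and supporting nested locks are natural next steps.

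## References

[1] N. Abramson. The ALOHA system: Another alternative for computer communications. *AFIPS Fall Joint Computer Conference*, 1970.

[2] K. Aeini, D. Bencivenga, G. Giakkoupis and P. Woelfel. Simple and efficient randomized wait-free locks. *PODC*, pages 48–57, 2026.

[3] Y. Afek, D. Dauber and D. Touitou. Wait-free made fast. *STOC*, 1995.

[4] Y. Afek, M. Merritt, G. Taubenfeld and D. Touitou. Disentangling multi-object operations. *PODC*, 1997.

[5] J. Aspnes and M. Herlihy. Fast randomized consensus using shared memory. *Journal of Algorithms*, 11(3), 1990.

[6] G. Barnes. A method for implementing lock-free shared data structures. *SPAA*, 1993.

[7] N. Ben-David and G. E. Blelloch. Fast and fair randomized wait-free locks. *PODC*, 2022. arXiv:2108.04520.

[8] N. Ben-David, G. E. Blelloch and Y. Wei. Lock-free locks revisited. *PPoPP*, 2022. arXiv:2201.00813.

[9] T. Che. Wait-free locks should not fear later arrivals. arXiv:2607.16571, 2026.

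[10] M. Choy and A. K. Singh. Efficient fault-tolerant algorithms for distributed resource allocation. *ACM TOPLAS*, 17(3), 1995.

[11] V. Hadzilacos, M. Thiessen and S. Toueg. Generalized compare-and-swap and space-efficient universal constructions for the infinite-arrival model. arXiv:2605.19237, 2026.

[12] L. Kleinrock and F. A. Tobagi. Packet switching in radio channels: Part I. *IEEE Transactions on Communications*, 23(12), 1975.

[13] D. Lehmann and M. O. Rabin. On the advantages of free choice: A symmetric and fully distributed solution to the dining philosophers problem. *POPL*, 1981.

[14] M. Luby. A simple parallel algorithm for the maximal independent set problem. *SIAM Journal on Computing*, 15(4), 1986.

[15] M. Moir and J. H. Anderson. Wait-free algorithms for fast, long-lived renaming. *Science of Computer Programming*, 25(1), 1995.

[16] G. Sharma, B. Estrade and C. Busch. Window-based greedy contention management for transactional memory. arXiv:1002.4182, 2010.

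[17] N. Shavit and D. Touitou. Software transactional memory. *Distributed Computing*, 10(2), 1997.

[18] J. Turek, D. Shasha and S. Prakash. Locking without blocking: Making lock based concurrent data structure algorithms nonblocking. *PODS*, 1992.
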